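\documentclass[10pt,journal,letterpaper,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Tight Revenue Guarantees for Flat-rate Pricing in Uncongested WiFi Markets with Heterogeneous Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
Duan, Huang and Shou proved that a WiFi monopolist with abundant capacity earns more from a flat fee than from a linear usage-based price. Their users have utility $\theta\ln(1+kd)$ for usage $d$, with a uniform valuation $\theta$ and a common elasticity $k$. We keep the uncongested market with zero marginal cost, and allow any joint distribution of $\theta$ and $k$. First, for any family of continuous nondecreasing utility shapes, we determine the exact worst-case revenue ratio between the best deterministic tariff and the best flat fee. Second, we evaluate this ratio for logarithmic utilities with $k\in[a,b]$. It is an explicit integral, is at most $1+\frac18\ln\frac{1+b}{1+a}$, and equals $\ln\ln b+O(1)$ for fixed $a$. A linear price attains it for suitably correlated $\theta$ and $k$, and nonlinear tariffs approach it even when $\theta$ and $k$ are independent. Finally, we study linear prices under independence. They can still beat every flat fee, however narrow the range of elasticities. For $k\le K$, their worst-case advantage is $\log^*K+O(1)$, where $\log^*$ is the iterated logarithm.
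\end{abstract}}

\maketitle

\section{Introduction}

Public WiFi access is commonly sold by monthly subscription, even though connection time can be metered. Duan, Huang and Shou \cite{DHS} gave a revenue-based explanation. In their local market, a user who is online for a fraction $d$ of the available time has utility $\theta\ln(1+kd)$. The valuation $\theta$ is uniform on $[0,1]$, and all users share one elasticity parameter $k$. Their Theorem~1 states that the best flat fee earns more than the best usage-based price, by a gap that grows with $k$.

By classical screening theory, the flat fee remains optimal for every distribution of $\theta$ \cite{Stokey,Myerson,RZ}. The common elasticity, which stands for a population average in \cite{DHS}, is a more serious restriction. A user with a large $k$ obtains most of his utility from a short connection, while a user with a small $k$ values all minutes almost equally. A flat fee cannot exploit this difference. Our first question is therefore: \emph{How much revenue can a flat fee lose when users differ in both valuation and elasticity?}

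One might suspect that any such loss comes from correlation between the two parameters. This leads to our second question: \emph{Does the flat fee regain its advantage when valuation and elasticity are independent?}

We study both questions in the two-stage game of \cite{DHS}. The provider announces a deterministic tariff in Stage~I, and users choose their usage in Stage~II. Throughout, there is no congestion and no marginal cost. The main results are listed below and summarized in Table~\ref{tab}.

\begin{itemize}
\item \emph{An exact guarantee against all tariffs:} For any family of continuous nondecreasing utility shapes, Theorem~\ref{thm:general} gives the worst-case revenue ratio between the best tariff and the best flat fee. It needs no concavity, no single-crossing property and no assumption on the distribution.

\item \emph{An explicit ratio for logarithmic utilities:} For $k\in[a,b]$, Theorem~\ref{thm:log} evaluates this ratio as a one-dimensional integral $\Gamma(a,b)$, with $\Gamma(k,k)=1$. For example, if $1+k$ varies by at most a factor of two, the flat fee earns at least $92\%$ of the best tariff's revenue. The ratio stays the same if we allow only linear prices, and also if we allow only independent $\theta$ and $k$.

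\item \emph{An iterated-logarithm law for linear prices under independence:} When both restrictions hold and $k\le K$, the worst-case ratio lies between $\log^*K-7$ and $\log^*K+4$ (Theorem~\ref{thm:logstar}). It exceeds one on every nondegenerate range of elasticities (Proposition~\ref{prop:reverse}). It is less than five if the revenue curve of $\theta$ is unimodal (Proposition~\ref{prop:unimodal}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case revenue relative to the best flat fee, for utilities $\theta\ln(1+kd)$ with $0<k\le K$ and $K\to\infty$. The first column is classical.}\label{tab}
\begin{tabular}{l|ccc}
 & common $k$ & independent $\theta,k$ & arbitrary $(\theta,k)$\\ \hline
linear usage-based price & $1$ & $\log^*K+O(1)$ & $\Gamma(0,K)=\ln\ln K+O(1)$\\
any deterministic tariff & $1$ & $\Gamma(0,K)$ & $\Gamma(0,K)$
\end{tabular}
\end{table}

\subsection{Related Work}

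Three lines of work are relevant. The first compares flat and metered charges for network and information services. Besides \cite{DHS}, it includes studies of the revenue lost by a simple entry fee \cite{SSOA}, of metering costs \cite{Sundararajan}, of limited capacity \cite{EGZ}, and of data caps under congestion \cite{WMX}.

The second line asks when it is exactly optimal to sell only the largest quantity or bundle. This holds when all utilities are multiples of one function \cite{Stokey,Myerson,RZ}. The closest result to ours is that of Haghpanah and Hartline \cite{HH}. They prove optimality when the relative values of smaller bundles are stochastically nondecreasing in the value of the full bundle. In the present model, their condition holds for instance when $\theta$ is uniform and independent of $k$. Ghili \cite{Ghili} and Yang \cite{Yang} give criteria based on sales volumes, and Devanur et al.\ \cite{DHP} study optimal tariffs for linear utilities with a private cap. Our bounds apply when such optimality conditions fail, and they measure how large the failure can be.

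The third line bounds the loss from simple mechanisms. Hart and Nisan \cite{HN} study the largest multiple of the bundling revenue that a mechanism can earn under correlated values. They give a formula for each fixed mechanism, and show that a menu with $m$ entries earns at most $m$ times that revenue. With lotteries the gaps can be infinite \cite{BCKW,HN}. Recently, Bergemann et al.\ \cite{BCWZ} proved guarantees for two-part tariffs under convex production costs. We use the benchmark of \cite{HN}, and the ordering of usage levels lets us maximize it exactly over all deterministic tariffs, of any menu size.

Several of our tools are borrowed. Geometrically separated valuations appear in \cite[Example~3.2]{HN}, and equal-revenue distributions are standard in that literature. Writing revenue as an integral over marginal units is the demand-profile method \cite{Wilson}. Writing a one-dimensional mechanism as a random posted price goes back to \cite{Myerson,RZ}.

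\subsection{Taxonomy}

We normalize the number of users and the WiFi coverage to one, since both only rescale all revenues.

\begin{itemize}
\item \emph{Population:} A probability distribution of types $(\theta,k)$ with $\theta\ge0$ and $k>0$. It is \emph{independent} if $\theta$ and $k$ are independent. We write $\ell=\ell_k=\ln(1+k)$.

\item \emph{Full value and shape:} A shape is a continuous nondecreasing function $w$ on $[0,1]$ with $w(0)=0$ and $w(1)=1$. A user with full value $V\ge0$ and shape $w$ has utility $Vw(d)$. Type $(\theta,k)$ has $V=\theta\ell$ and shape $w_k(d)=\ln(1+kd)/\ell$. In Theorem~\ref{thm:general} only, a population is any distribution of pairs $(V,w)$.

\item \emph{Tariff:} A lower semicontinuous function $T:[0,1]\to[0,\infty)$ with $T(0)=0$. A user chooses $d$ to maximize $Vw(d)-T(d)$ and pays $T(d)$. Ties may be broken by any measurable rule. Tariffs include data caps, two-part tariffs and finite menus of them, but not lotteries.

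\item \emph{Revenues:} $\pi_U$, $\pi_F$ and $\pi_T$ are the suprema of the expected payment over linear usage-based prices, flat fees and all tariffs, respectively. We consider populations with $0<\pi_F<\infty$. Rescaling $\theta$ does not change the ratios of these revenues.

\item \emph{Iterated logarithm:} With $\tau_0=1$ and $\tau_{m+1}=e^{\tau_m}$, we let $\log^*K=\min\{n\ge0:K\le\tau_n\}$.
\end{itemize}

\section{Usage-based Pricing for Heterogeneous Users}

\subsection{Stage II: Usage at a Given Price}

Under $T(d)=pd$ with $p>0$, a user's payoff is concave in $d$. As in \cite{DHS}, his optimal usage is
\begin{equation}\label{eq:demand}
d^*=\min\Big(\max\Big(\frac{\theta}{p}-\frac1k,0\Big),1\Big)=\int_0^1\mathbf 1\{\theta\ge p(x+1/k)\}\,dx .
\end{equation}

\subsection{Stage I: Revenue from a Usage-based Price}

The provider earns $\pi_U=\sup_p p\,\E[d^*]$. For an independent population, define the revenue curve of $\theta$ on a logarithmic scale by
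\[
r(s)=e^s\Pr[\theta\ge e^s],\qquad r^*=\sup_s r(s).
\]
Taking expectations in (\ref{eq:demand}) and substituting $e^s=p(x+1/k)$ gives
\begin{equation}\label{eq:U}
p\,\E[d^*]=\E\int_{I(p,k)}r(s)\,ds,\qquad I(p,k)=\Big[\ln\frac pk,\ \ln\frac pk+\ell\Big].
\end{equation}
We call $I(p,k)$ the \emph{window} of elasticity $k$. Its length is $\ell$.

\section{Flat-rate Pricing for Heterogeneous Users}

\subsection{Stage II: Subscription at a Given Fee}

Under $T(d)=P\,\mathbf 1\{d>0\}$, full usage is optimal for every subscriber. Hence a user subscribes when $V\ge P$. The treatment of indifferent users does not affect the supremum below.

\subsection{Stage I: Revenue from a Flat Fee}

The provider earns $\pi_F=\sup_P P\Pr[V\ge P]$. For an independent population and $P=e^t$, conditioning on $k$ gives
\begin{equation}\label{eq:F}
P\Pr[V\ge P]=\E\big[\ell\,r(t-\ln\ell)\big].
\end{equation}
Thus a usage-based price integrates $r$ over a window of length $\ell$, while a flat fee puts weight $\ell$ on a single point.

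\section{Flat-rate Pricing Approximates Every Tariff}

\subsection{The Benchmark of a Common Elasticity}

Suppose that all users have the same $k$. By (\ref{eq:U}) and (\ref{eq:F}), $\pi_F=\ell r^*$ and
\[
\pi_F-\pi_U=\gamma(\ell):=\inf_{x\in\mathbb R}\int_x^{x+\ell}(r^*-r(s))\,ds\ge0 .
\]
Splitting the interval shows that $\gamma(\ell+\ell')\ge\gamma(\ell)+\gamma(\ell')$. Now suppose that $\theta$ is bounded and $r<r^*$ almost everywhere. Then the integral is positive and continuous in $x$, and it tends to $\ell r^*$ as $|x|\to\infty$. Hence $\gamma(\ell)>0$ for all $\ell>0$, and we obtain the following.

\begin{proposition}\label{prop:common}
With a common elasticity $k$ and any distribution of $\theta$, the gap $\pi_F-\pi_U$ is nonnegative and nondecreasing in $k$. It is positive and strictly increasing if $\theta$ is bounded and $r<r^*$ almost everywhere.
\end{proposition}

A uniform $\theta$ meets the last condition, which recovers the comparison in \cite[Theorem~1]{DHS}. The inequality $\pi_U\le\pi_F$ is also a case of \cite{Stokey,RZ}.

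\subsection{General Utility Shapes}

Now let the shapes range over a nonempty family $\W$, which may contain nonconcave shapes such as sigmoids. Cut the usage range into blocks, and credit each block with the largest share of the full value that any shape assigns to it. This leads to
\begin{equation}\label{eq:GammaW}
\Gamma(\W)=\sup\sum_{i=1}^n\big(w^{(i)}(x_i)-w^{(i)}(x_{i-1})\big)\in[1,\infty],
\end{equation}
where the supremum is over all $n$, all partitions $0=x_0<\dots<x_n=1$, and all $w^{(1)},\dots,w^{(n)}\in\W$.

\begin{theorem}\label{thm:general}
The supremum of $\pi_T/\pi_F$ over populations with shapes in $\W$ equals $\Gamma(\W)$. If $\Gamma(\W)<\infty$, the guarantee holds user by user: for every tariff $T$ there is a random flat fee, whose law depends only on $T$ and $\W$, under which each user's expected payment is at least $1/\Gamma(\W)$ times his payment under $T$.
\end{theorem}

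Here the fee is drawn before users decide whether to subscribe. Appendix~\ref{app:general} contains the proof. The idea is to replace each user by a fictitious one who has the same $V$ but values every block at the largest rate available in $\W$. Because usage levels are ordered, the fictitious user pays at least as much under any tariff. Fictitious users differ only in $V$, so a random flat fee can reproduce their payments up to the factor $\Gamma(\W)$.

\subsection{Logarithmic Utilities}\label{sec:log}

Let $0<a\le b$. We compute $\Gamma(a,b):=\Gamma(\{w_k:a\le k\le b\})$. The function
\[
h(d)=\max_{a\le k\le b}w_k'(d)=\max_{a\le k\le b}\frac1{(d+1/k)\ell_k}
\]
is positive, continuous and strictly decreasing. Every sum in (\ref{eq:GammaW}) is at most $\int_0^1h$. If $w^{(i)}$ attains $h(x_i)$, concavity makes the $i$th term at least $(x_i-x_{i-1})h(x_i)$. Refining the partition gives $\Gamma(a,b)=\int_0^1h$.

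To locate the maximizer $\kappa(d)$ in the definition of $h$, note that
\[
\frac{\partial}{\partial k}\big[(d+1/k)\ell_k\big]=\frac{d-\delta(k)}{1+k},\qquad
\delta(k):=\frac{(1+k)\ell_k-k}{k^2}=\int_0^1\frac{1-x}{1+kx}\,dx .
\]
The function $\delta$ is strictly decreasing with values in $(0,1/2)$. So $\kappa(d)=b$ for $d\le\delta(b)$, $\kappa(d)=a$ for $d\ge\delta(a)$, and $\kappa=\delta^{-1}$ in between. Therefore
\begin{align*}
\int_0^1h&=w_b(\delta(b))+1-w_a(\delta(a))-\int_a^bw_k'(\delta(k))\,\delta'(k)\,dk\\
&=1+\int_a^b(\partial_kw_k)(\delta(k))\,dk,
\end{align*}
where the second line uses the chain rule for $k\mapsto w_k(\delta(k))$. Put $y=\ell/k$ and $z=1+k\delta(k)$. Then $z=(1+k)y=y+\ell$ and $\ln z=\ell+\ln y$, so
\[
(\partial_kw_k)(\delta(k))=\frac{\delta(k)}{z\ell}-\frac{\ln z}{(1+k)\ell^2}
=\frac{z-1-\ln z}{(1+k)\ell^2}=\frac{y-1-\ln y}{(1+k)\ell^2}.
\]
Changing the variable from $k$ to $\ell$ yields
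\begin{equation}\label{eq:Gamma}
\Gamma(a,b)=1+\int_{\ln(1+a)}^{\ln(1+b)}\frac{y-1-\ln y}{\ell^2}\,d\ell,\qquad y=\frac{\ell}{e^\ell-1}.
\end{equation}

The integrand is positive, and equals $1/\ell+O(\ell^{-2}\ln\ell)$ as $\ell\to\infty$. For an upper bound, we use Hoeffding's lemma \cite{Hoeffding}: $\ln(1-q+qe^\ell)-q\ell\le\ell^2/8$ for all $q\in[0,1]$. At $q=1/\ell-1/k\in(0,1)$ the left side is $y-1-\ln y$. Hence
\begin{equation}\label{eq:est}
\Gamma(a,b)\le1+\frac18\ln\frac{1+b}{1+a},\qquad
\Gamma(a,b)=\ln\ln b+O(1)\quad(a\text{ fixed},\ b\to\infty).
\end{equation}

\begin{theorem}\label{thm:log}
Let $0<a\le b$, and let $\Gamma(a,b)$ be given by (\ref{eq:Gamma}). Among populations with $k\in[a,b]$:
\begin{itemize}
\item[(i)] every population satisfies $\pi_U\le\pi_T\le\Gamma(a,b)\,\pi_F$;
\item[(ii)] some population satisfies $\pi_U=\Gamma(a,b)\,\pi_F$;
\item[(iii)] the supremum of $\pi_T/\pi_F$ over independent populations is also $\Gamma(a,b)$.
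\end{itemize}
\end{theorem}

Part (i) follows from Theorem~\ref{thm:general} and the computation above. Parts (ii) and (iii) are proved in Appendix~\ref{app:log}.

Each sum in (\ref{eq:GammaW}) involves only finitely many shapes. So (\ref{eq:Gamma}), (\ref{eq:est}) and part (i) extend to the range $0<k\le b$ by setting $a=0$. Letting $a\downarrow0$ in (ii) and (iii) shows that both suprema then equal $\Gamma(0,b)$.

By (\ref{eq:est}), the flat fee earns at least $92\%$ of $\pi_T$ when $(1+b)/(1+a)\le2$, and at least $77\%$ when $(1+b)/(1+a)\le10$.

\section{Impact of Independence on Usage-based Pricing}

Theorem~\ref{thm:log} shows that neither linear prices nor independence alone improves the guarantee. We now impose both.

\subsection{Independence Does Not Restore Flat-rate Dominance}

With two elasticities, a flat fee samples $r$ at two points a fixed distance apart. An oscillation of $r$ can cancel at every such pair of points and still raise the integral in (\ref{eq:U}). Appendix~\ref{app:reverse} uses this to prove the following.

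\begin{proposition}\label{prop:reverse}
For all $0<a<b$, there is an independent population with bounded $\theta$ and only two elasticities, both in $[a,b]$, such that $\pi_U>\pi_F$.
\end{proposition}

\subsection{Independence Limits the Loss to an Iterated Logarithm}

Consider an independent population with $\ell\in[\alpha,\beta]$, where $\alpha>0$. Fix an interval $I=[x,x+\lambda]$, and integrate (\ref{eq:F}) over $t\in[x+\ln\alpha,\ x+\lambda+\ln\beta]$. For every $\ell\in[\alpha,\beta]$, the point $t-\ln\ell$ sweeps an interval containing $I$. Hence
\[
\big(\lambda+\ln(\beta/\alpha)\big)\,\pi_F\ \ge\ \E[\ell]\int_Ir(s)\,ds .
\]
Applying this to each window in (\ref{eq:U}) and averaging over $k$ gives the next lemma.

\begin{lemma}\label{lem:avg}
Every independent population with $0<\alpha\le\ell\le\beta$ satisfies
\[
\pi_U\le\Big(1+\frac{\ln(\beta/\alpha)}{\E[\ell]}\Big)\pi_F .
\]
\end{lemma}

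So one flat fee nearly matches the usage-based revenue on a range of $\ell$ whose upper end is almost exponential in its lower end. About $\log^*K$ such ranges cover all elasticities up to $K$. The next theorem shows that each range can in fact contribute almost a full $\pi_F$.

\begin{theorem}\label{thm:logstar}
For $K\ge1$, let $\Lambda(K)$ be the supremum of $\pi_U/\pi_F$ over independent populations with $0<k\le K$. Then
\[
\log^*K-7\ \le\ \Lambda(K)\ \le\ \log^*K+4 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:logstar}. The lower bound matters only for enormous $K$. Its role is to show that no constant bound exists and that the leading coefficient is exactly one. It uses a revenue curve with many peaks, and Appendix~\ref{app:unimodal} shows that a single peak would not suffice.

\begin{proposition}\label{prop:unimodal}
Consider an independent population whose curve $r$ is nondecreasing on $(-\infty,s_0]$ and nonincreasing on $[s_0,\infty)$ for some $s_0\in\mathbb R$. Then $\pi_U\le\frac{37}{8}\pi_F$, for every distribution of $k$ on $(0,\infty)$.
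\end{proposition}

\section{Conclusion}

We extended the comparison of flat and usage-based pricing in \cite{DHS} to users who differ in elasticity. In an uncongested market, exact dominance of the flat fee can fail under arbitrarily small heterogeneity. It is replaced by the sharp guarantee $1/\Gamma(a,b)$ against all deterministic tariffs. Against linear prices with independent valuations and elasticities at most $K$, the worst-case ratio is $\log^*K+O(1)$.

Several questions remain. First, we have not optimized the additive constants in Theorem~\ref{thm:logstar} or the constant in Proposition~\ref{prop:unimodal}. Second, the proof of Theorem~\ref{thm:general} uses the ordering of usage levels and does not cover lotteries. Third, congestion couples the users' choices, and the corresponding worst-case ratios are not determined here.

\appendices

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

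\subsection{The Upper Bound}

Assume $\Gamma=\Gamma(\W)<\infty$. Let $H(d)$ be the supremum in (\ref{eq:GammaW}) taken over partitions of $[0,d]$, with $H(0)=0$. Then $H(1)=\Gamma$. Appending the block $[x,d]$ to a partition of $[0,x]$ shows that
\begin{equation}\label{eq:H}
H(d)-H(x)\ge w(d)-w(x)\ge0\qquad(x<d,\ w\in\W).
\end{equation}
Given a tariff $T$, define
\[
\Phi(v)=\sup_{x\in[0,1]}\big(vH(x)-T(x)\big),\qquad v\ge0 .
\]
This function is convex, nondecreasing and $\Gamma$-Lipschitz, with $\Phi(0)=0$. Let $\mu$ be the measure on $[0,\infty)$ for which $\mu([0,v])$ is the right derivative $\Phi'_+(v)$. Its mass is at most $\Gamma$. Since $\Phi(V)=\int_{[0,V]}(V-P)\,\mu(dP)$, we have
\begin{equation}\label{eq:pay}
V\Phi'_+(V)-\Phi(V)=\int_{[0,V]}P\,\mu(dP).
\end{equation}

We claim that a user $(V,w)$ pays at most (\ref{eq:pay}) under $T$. A user with $V=0$ pays nothing, so let $V>0$ and let $d$ be his choice. Optimality of $d$ has two consequences.
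\begin{itemize}
\item For $x<d$ and $v\ge V$, (\ref{eq:H}) gives
\[
T(d)-T(x)\le V(w(d)-w(x))\le v(H(d)-H(x)).
\]
So for $v\ge V$, the supremum defining $\Phi(v)$ may be restricted to $x\ge d$.
\item For $x\ge d$ we have $T(x)\ge T(d)$, because $w$ is nondecreasing.
\end{itemize}
By the second fact, for $v>V$ and $x\ge d$,
\[
H(x)-\frac{T(x)}v\ \ge\ H(x)-\frac{T(x)}V+T(d)\Big(\frac1V-\frac1v\Big).
\]
Taking suprema over $x\ge d$ and using the first fact,
\[
\frac{\Phi(v)}v-\frac{\Phi(V)}V\ \ge\ T(d)\Big(\frac1V-\frac1v\Big).
\]
Dividing by $v-V$ and letting $v\downarrow V$ gives $V\Phi'_+(V)-\Phi(V)\ge T(d)$, as claimed.

Now draw the flat fee from $\mu/\Gamma$, with any missing mass placed at zero. The user's expected payment is $\Gamma^{-1}\int_{[0,V]}P\,\mu(dP)\ge T(d)/\Gamma$. Averaging over the population,
\[
\E[T(d)]\le\int P\Pr[V\ge P]\,\mu(dP)\le\Gamma\pi_F .
\]

\subsection{The Lower Bound}

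We first record a construction that is used again in Appendix~\ref{app:log}.

\begin{lemma}\label{lem:stair}
Fix a partition $0=x_0<\dots<x_n=1$, numbers $c_1,\dots,c_n\ge0$, and $\eta\in(0,1)$. For all large $M$ there is a tariff with the following property. For each $i$, any user whose utility rises by at least $M^ic_i$ from $x_{i-1}$ to $x_i$ pays at least $(1-\eta)M^ic_i$.
\end{lemma}

\begin{IEEEproof}
Let $T(0)=0$ and $T(d)=(1-\eta)\max_{j\le i}M^jc_j$ on $(x_{i-1},x_i]$. This function is nondecreasing and left-continuous, so it is a tariff. The claim is trivial when $c_i=0$. For large $M$, we have $T(x_i)=(1-\eta)M^ic_i$ whenever $c_i>0$. The user then strictly prefers $x_i$ to every $d\le x_{i-1}$. So he chooses some $d>x_{i-1}$ and pays at least $T(x_i)$.
\end{IEEEproof}

Take any sum in (\ref{eq:GammaW}), and let $c_i$ be its $i$th term. Give the user $(M^i,w^{(i)})$ probability $M^{-i}$ for $1\le i\le n$, and put the remaining probability on $V=0$. Then $\pi_F\le\sum_{j\ge0}M^{-j}=M/(M-1)$, while Lemma~\ref{lem:stair} gives $\pi_T\ge(1-\eta)\sum_ic_i$. Letting $M\to\infty$ and $\eta\to0$ shows that the supremum of $\pi_T/\pi_F$ is at least $\Gamma(\W)$.

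\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

\subsection{Linear Prices and Correlated Types}

Let $h$ and $\kappa$ be as in Section~\ref{sec:log}. Let $D\in[0,1]$ be random with $\Pr[D\ge d]=h(d)/h(0)$ for $d\in[0,1]$. Set $k=\kappa(D)$ and $\theta=D+1/k$.

Then $V=\theta\ell=1/h(D)$, which ranges over $[1/h(0),1/h(1)]$. Each fee $P=1/h(d)$ in this range earns $1/h(0)$, so $\pi_F=1/h(0)$. At price $p=1$, (\ref{eq:demand}) gives $d^*=D$. Hence
\[
\pi_U\ge\E[D]=\frac1{h(0)}\int_0^1h=\Gamma(a,b)\,\pi_F .
\]
Together with (i), this proves (ii).

\subsection{Nonlinear Tariffs and Independent Types}

Fix a partition $0=x_0<\dots<x_n=1$ and elasticities $k_1,\dots,k_n\in[a,b]$. Let $\theta=M^i$ with probability $M^{-i}$ for $1\le i\le n$, and $\theta=0$ otherwise. Independently, let $\ell\in[\ell_a,\ell_b]$ satisfy $\Pr[\ell\ge x]=\ell_a/x$ on this interval.

A fee $P$ earns $\sum_i(P/M^i)\Pr[\ell\ge P/M^i]$. The first nonzero term is at most $\ell_a$, and its index satisfies $P/M^i\le\ell_b$. The later terms are therefore at most $\ell_b/M,\ \ell_b/M^2,\dots$. Thus $\pi_F\le\ell_a+\ell_b/(M-1)$.

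Apply Lemma~\ref{lem:stair} with $c_i=\ln\frac{1+k_ix_i}{1+k_ix_{i-1}}$. The ratio $\frac{1+kx_i}{1+kx_{i-1}}$ increases in $k$. So all users with $\theta=M^i$ and $k\ge k_i$ pay at least $(1-\eta)M^ic_i$. Their mass is $M^{-i}\ell_a/\ell_{k_i}$, which gives
\[
\pi_T\ge(1-\eta)\,\ell_a\sum_{i=1}^n\big(w_{k_i}(x_i)-w_{k_i}(x_{i-1})\big).
\]
Let $M\to\infty$ and $\eta\to0$, and take the supremum in (\ref{eq:GammaW}). Together with (i), this proves (iii).

\section{Proof of Proposition~\ref{prop:reverse}}\label{app:reverse}

For a large integer $n$, put $\Delta=\ell_a/(2n)$ and $\xi=\pi/\Delta$, where $\pi=3.14\ldots$ Define $a'\in(a,b]$ by $\ell_{a'}=\ell_ae^{\Delta}$. Then
\[
\frac{\xi\ell_a}{2\pi}=n,\qquad \frac{\xi\ell_{a'}}{2\pi}=ne^\Delta=n+\frac{\ell_a}2+o(1).
\]
The $o(1)$ term is strictly positive, so $ne^\Delta$ is not an integer for large $n$. Hence $e^{\mathrm i\xi s}$ has integral zero over $I(1,a)$ and a nonzero integral over $I(1,a')$. We can therefore choose $\varphi$ such that
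\[
\psi(s)=1+\frac{\cos(\xi s+\varphi)}{1+\xi}
\]
has average $1$ on $I(1,a)$ and average greater than $1$ on $I(1,a')$. Also $\psi>0$ and $\psi'\le\psi$, so $e^{-s}\psi(s)$ is nonincreasing.

Choose $[s_-,s_+]$ containing both windows, and put $c=e^{s_-}/\psi(s_-)$. Let $\theta\in[e^{s_-},e^{s_+}]$ satisfy $\Pr[\theta\ge e^s]=ce^{-s}\psi(s)$ for $s\in[s_-,s_+]$. Then $r\le c\psi$ everywhere, with equality on both windows. Independently, let $k$ equal $a$ or $a'$ with probabilities $c'/\ell_a$ and $c'/\ell_{a'}$, where $c'$ is the normalizing constant.

Since $\psi(s)+\psi(s-\Delta)=2$ for all $s$, (\ref{eq:F}) gives $\pi_F\le2cc'$. By (\ref{eq:U}), the price $p=1$ earns $cc'$ times the sum of the two averages of $\psi$, which is more than $2cc'$.

\section{Proof of Theorem~\ref{thm:logstar}}\label{app:logstar}

\subsection{The Upper Bound}

Let $n=\log^*K$, so that $\ell\le K\le\tau_n^2$. Divide the users into the groups
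\[
A_0=\{\ell\le1\},\qquad A_m=\{\tau_{m-1}^2<\ell\le\tau_m^2\}\quad(1\le m\le n).
\]
Conditioning on a group preserves independence, and no flat fee collects more than $\pi_F$ from any one group.

Fix a usage-based price. By Theorem~\ref{thm:log}(i) and (\ref{eq:est}), it collects at most $\Gamma(0,e-1)\pi_F\le\frac98\pi_F$ from $A_0$. By Lemma~\ref{lem:avg}, it collects from $A_m$ at most
\[
\Big(1+\frac{\ln(\tau_m^2)}{\tau_{m-1}^2}\Big)\pi_F=\Big(1+\frac2{\tau_{m-1}}\Big)\pi_F .
\]
Since $\sum_{m\ge0}1/\tau_m=1+e^{-1}+e^{-e}+\cdots<1.435$, the total is less than $(n+4)\pi_F$.

\subsection{The Population for the Lower Bound}

Fix $N\ge1$. All indices $m,n$ below range over $1,\dots,N$. Define
\[
J_1=4,\quad J_{m+1}=e^{8J_m},\quad B_m=\sqrt{J_m},\quad Y_m=e^{2J_m},\quad \epsilon_m=2^{-m}.
\]
Then $B_{m+1}=Y_m^2$, $J_{m+1}=Y_m^4$ and $Y_m\ge B_m\ge2^m$. In particular,
\begin{equation}\label{eq:sums}
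\sum_m\frac1{Y_m}\le\sum_m\frac1{B_m}\le1,\qquad \sum_{n<q}\frac{B_n}{B_q}\le\frac{\epsilon_q}2\quad(1\le q\le N).
\end{equation}
To check the last inequality for $q\ge2$, put $B=B_{q-1}$. The sum is at most $2Be^{-4B^2}\le1/(4B)\le2^{-q-1}$.

\emph{Valuations.} Let
\[
\rho_m(s)=\min(1,e^{s+Y_m})\,\mathbf 1\{s\le-4J_m\},\qquad
\rho=\sum_m\frac{1-\epsilon_m}{B_m}\,\rho_m .
\]
The function $e^{-s}\rho(s)$ is bounded, nonincreasing and left-continuous, and it vanishes for $s\ge0$. So for some $c>0$ there is a distribution of $\theta$ on $[0,1]$ with $r=c\rho$.

\emph{Elasticities.} Independently of $\theta$, let $j=\ln\ell$ have density $c'e^{-j}/B_n$ on each of the disjoint intervals $[J_n,2J_n]$, and density zero elsewhere. Here $c'$ is the normalizing constant.

We have $16J_1\le\tau_3$ and $16J_{m+1}\le e^{16J_m}$, so $16J_m\le\tau_{m+2}$ by induction. All elasticities therefore satisfy
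\begin{equation}\label{eq:size}
k<e^{Y_N}\le\tau_{N+4}.
\end{equation}

\subsection{The Usage-based Revenue}

Set $p=1$ and consider $j\in[J_m,2J_m]$, so that $e^{J_m}\le\ell\le Y_m$. Since $\ln k\ge\ell-1$, the window $I(1,k)=[-\ln k,\ \ln(1+1/k)]$ contains $[1-\ell,-4J_m]$. On this interval $\rho_m=1$. Hence
\[
\frac1\ell\int_{I(1,k)}\rho_m\ \ge\ 1-(4J_m+1)e^{-J_m}\ \ge\ 1-\epsilon_m,
\]
where we used $(4J+1)e^{-J}\le J^{-1/2}$ for $J\ge4$. Since $e^{-j}=1/\ell$, (\ref{eq:U}) now gives
\begin{equation}\label{eq:Ulow}
\pi_U\ge cc'\sum_m\frac{J_m}{B_m^2}(1-\epsilon_m)^2\ge cc'(N-2).
\end{equation}

\subsection{The Flat-rate Revenue}

By (\ref{eq:F}), the fee $e^t$ earns $cc'f(t)$, where
\[
f(t)=\sum_{n,m}(1-\epsilon_m)f_{nm}(t),\qquad
f_{nm}(t)=\frac1{B_nB_m}\int_{J_n}^{2J_n}\rho_m(t-j)\,dj .
\]
We show that $f(t)\le1$ for all $t$. The three bounds $\rho_m\le1$, $\int\rho_m\le Y_m$ and $\rho_m(s)\le e^{s+Y_m}$ give
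\begin{equation}\label{eq:three}
f_{nm}(t)\le\min\Big\{\frac{B_n}{B_m},\ \frac{Y_m}{B_nB_m},\ \frac{B_n}{B_m}e^{t-J_n+Y_m}\Big\}.
\end{equation}
Since $\rho_m$ vanishes above $-4J_m$, we also have
\begin{equation}\label{eq:zero}
f_{nm}(t)=0\qquad\text{if } n\le m\text{ and }t>-2J_m .
\end{equation}

\emph{Case 1: $t>-2J_1$.} By (\ref{eq:zero}), only the terms with $n>m$ remain. For these, $Y_m/B_n\le1/Y_{n-1}$. The second bound in (\ref{eq:three}) and (\ref{eq:sums}) give
\[
f(t)\le\sum_{n\ge2}\frac1{Y_{n-1}}\sum_m\frac1{B_m}\le1 .
\]

\emph{Case 2: $t\le-2J_1$.} Let $q\le N$ be the largest index with $t\le-2J_q$. We divide the terms into three classes.
\begin{itemize}
\item The terms with $m>q$ and $n\le m$ vanish by (\ref{eq:zero}).
\item The terms with $m=q$ and $n\le q$ contribute at most $(1-\epsilon_q)(1+\epsilon_q/2)\le1-\epsilon_q/2$. This follows from the first bound in (\ref{eq:three}) and from (\ref{eq:sums}).
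\item Every other term has $m<q$ or $n>m$. In the first case $Y_m\le J_q$, and in the second $Y_m\le J_n/2$. In both cases $t-J_n+Y_m\le-J_q-J_n/2$. Using the third bound in (\ref{eq:three}) and $Be^{-B^2/2}\le1/B$, these terms contribute at most
\[
e^{-J_q}\sum_m\frac1{B_m}\sum_nB_ne^{-B_n^2/2}\le e^{-J_q}\le\frac{\epsilon_q}2 .
\]
\end{itemize}
So $f(t)\le1$ in this case too.

Thus $\pi_F\le cc'$, and (\ref{eq:Ulow}) gives $\pi_U/\pi_F\ge N-2$. If $\log^*K\le7$, the lower bound in the theorem is trivial. Otherwise take $N=\log^*K-5$. Then $\tau_{N+4}<K$, so the population is admissible by (\ref{eq:size}), and $\Lambda(K)\ge\log^*K-7$.

\section{Proof of Proposition~\ref{prop:unimodal}}\label{app:unimodal}

After rescaling $\theta$, which only shifts $s_0$, it suffices to bound the revenue at $p=1$. As in Appendix~\ref{app:logstar}, the users with $\ell\le1$ contribute at most $\frac98\pi_F$.

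The fee $xe^{s_0}$ is accepted whenever $\ell\ge x$ and $\theta\ge e^{s_0}$. Hence
\begin{equation}\label{eq:tail}
r^*\Pr[\ell\ge x]\le\pi_F/x\qquad(x>0).
\end{equation}
Put $S=\max(1,-s_0)$ and $\sigma(\ell)=-S-\ln(\ell/S)$. By (\ref{eq:F}) with $t=\ln S-S$, we have $\E[\ell\,r(\sigma(\ell))]\le\pi_F$. For $\ell>1$, the window $I(1,k)$ lies in $[-\ell,1/2]$. There are two cases.
\begin{itemize}
\item If $1<\ell\le S$, then $s_0=-S\le\sigma(\ell)\le-\ell$, because $\ln(S/\ell)\le S-\ell$. So $r\le r(\sigma(\ell))$ on the window, and the window integral is at most $\ell\,r(\sigma(\ell))$.
\item If $\ell>S$, then $\sigma(\ell)<s_0$. The part of the window below $\sigma(\ell)$ contributes at most $\ell\,r(\sigma(\ell))$. The rest contributes at most $r^*\big(S+\frac12+\ln(\ell/S)\big)$.
\end{itemize}
By (\ref{eq:tail}), the expectation of the last quantity on $\{\ell>S\}$ is at most
\[
\Big(\frac{S+1/2}{S}+\int_S^\infty\frac{dx}{x^2}\Big)\pi_F\le\frac52\pi_F .
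\]
Adding the three contributions in (\ref{eq:U}) gives $\pi_U\le(\frac98+1+\frac52)\pi_F=\frac{37}8\pi_F$.

\end{document}
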